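\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{The minimal density of sensors in the asymptotic observability identity for the heat equation in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Wang and Zhang showed that a solution of the heat equation in $\R^d$ can be recovered at time $T$, with $L^2$ error at most $\eps\|u(0)\|_{L^2}$, from its values at that time on a fine cubic lattice. We study how far the density of sensors can be lowered when any relatively separated set is allowed. For $\eps\le2^{-1/2}$ and all $d$ and $T$, the minimal density lies between $1/5$ and $2$ times an explicit integral. If $d\to\infty$ and $\eps\ge e^{-cd}$ with a fixed $c<1/4$, it is asymptotic to $(8\pi T)^{-d/2}(\eps^{-2}-1)$, which exceeds Landau's density at least exponentially. If $\eps\le e^{-cd}$ with $c>1/4$, it equals Landau's density up to a factor depending only on $c$. The bounds with constants $1/5$ and $2$ hold for every normalized integrable spectral weight that is a scale mixture of Gaussians, and so for $H^s(\R^d)$ with $s>d/2$. We also give an application to impulse control by Dirac masses.
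\end{abstract}

\noindent\textbf{Keywords.} Heat equation, sampling density, observability, lower bounds, impulse control

\medskip
\noindent\textbf{Mathematics Subject Classification (2020).} 35K05, 93B07, 94A20, 41A63

\section{Introduction}

The Shannon--Whittaker series rebuilds a band-limited function from its values on a lattice. Solutions of the heat equation
\begin{equation}\label{heat}
\partial_tu=\Delta u\quad\text{in }(0,\infty)\times\R^d,\qquad u(0)\in L^2(\R^d),
\end{equation}
are in general not band-limited, but G.~Wang, M.~Wang and Y.~Zhang proved that the series still approximates them. They call the following formula an \emph{asymptotic observability identity}. Here $\|\cdot\|$ is the norm of $L^2(\R^d)$.

\begin{theorem}[{\cite[Theorem 1.2(i)]{WWZ}}]\label{thm-source}
There is $C(d)$ such that, for all $T,N>0$, every solution of \eqref{heat} satisfies
\[
u(T,x)=\sum_{n\in\Z^d}u(T,n/N)\prod_{j=1}^d\frac{\sin\pi(Nx_j-n_j)}{\pi(Nx_j-n_j)}+\mathcal R(x)\quad\text{in }L^2(\R^d),
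\]
where $\|\mathcal R\|\le C(d)\big(1+(TN^2)^{-d/4}\big)e^{-TN^2}\|u(0)\|$.
\end{theorem}

Thus $C'(d)\,(T^{-1}\ln(e/\eps))^{d/2}$ sensors per unit volume are enough for the relative error $\eps$. We ask how many are needed when both the positions of the sensors and the reconstruction are free, and we want the answer to be explicit in the dimension.

A set $\Lambda\subset\R^d$ is \emph{relatively separated} if the number of its points in a unit cube is bounded. It is \emph{separated} if the distances between its points are bounded below. Its lower density is
\[
D^-(\Lambda):=\liminf_{L\to\infty}L^{-d}\min_{x\in\R^d}\#\big(\Lambda\cap(x+[0,L]^d)\big).
\]
Let $T>0$ and $\eps\in(0,1)$. We call a relatively separated set \emph{$(T,\eps)$-observable} if there is a constant $C$, of any size, such that all solutions of \eqref{heat} satisfy
\begin{equation}\label{obs}
\|u(T)\|\le\eps\|u(0)\|+C\Big(\sum_{x\in\Lambda}|u(T,x)|^2\Big)^{1/2}.
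\end{equation}
The object of this paper is
\[
\rho_d(T,\eps):=\inf\{D^-(\Lambda):\Lambda\text{ is }(T,\eps)\text{-observable}\}.
\]
It will be compared with
\begin{align}
\cL&:=(2\pi)^{-d}\,\big|\{\xi:e^{-T|\xi|^2}>\eps\}\big|=\frac1{\Gamma(\frac d2+1)}\Big(\frac{\ln(1/\eps)}{4\pi T}\Big)^{d/2},\label{defL}\\
\cN&:=(2\pi)^{-d}\int_{\R^d}\min\big\{1,\eps^{-2}e^{-2T|\xi|^2}\big\}\dd\xi
=\frac{(8\pi T)^{-d/2}}{\eps^2\,\Gamma(\frac d2+1)}\int_{2\ln(1/\eps)}^\infty t^{d/2}e^{-t}\dd t.\label{defN}
\end{align}
The number $\cL$ is Landau's density \cite{Landau} for the ball of those frequencies which the equation has not damped below $\eps$. The number $\cN$ is an effective dimension per unit volume. The regimes are distinguished by
\[
\kappa:=\frac4d\ln\frac1\eps .
\]

We use the following notation. The Fourier transform $\hat f$ is unitary on $L^2(\R^d)$, with kernel $e^{-ix\cdot\xi}$. The closed ball of radius $r$ about the origin is $B_r$, and $|\cdot|$ applied to a set is Lebesgue measure. The uniform probability measure on $\partial B_r$ is $\sigma_r$, with $\sigma_0=\delta_0$. We put $\gamma_t(\xi):=(2\pi t)^{-d/2}e^{-|\xi|^2/(2t)}$. The value of a radial function $w$ on $\partial B_r$ is written $w(r)$. Finally, $a\sim b$ means $a/b\to1$.

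Our main result is the following.

\begin{theorem}\label{thm-main}
Let $d\ge1$, $T>0$ and $\eps\in(0,1)$.

\noindent(i) If $\eps\le2^{-1/2}$, then
\[
\tfrac15\,\cN\le\rho_d(T,\eps)\le2\,\cN .
\]

\noindent(ii) Let $d\to\infty$, where $T$ and $\eps$ may depend on $d$. If $\limsup\kappa<1$, then
\begin{equation}\label{asym}
\rho_d(T,\eps)\sim(8\pi T)^{-d/2}\,(\eps^{-2}-1).
\end{equation}
If $\kappa\to1$, then $\rho_d(T,\eps)\sim\cN$.

\noindent(iii) If $\kappa>1$, then
\[
\cL\le\rho_d(T,\eps)\le\big(1+(\kappa-1)^{-1/2}\big)^2\cL .
\]

\noindent(iv) For each $D>\rho_d(T,\eps)$ there are a periodic set $\Lambda$ of density at most $D$ and functions $g_x$, $x\in\Lambda$, such that $v\mapsto\sum v_xg_x$ is bounded from $\ell^2(\Lambda)$ to $L^2(\R^d)$ and every solution of \eqref{heat} satisfies
\begin{equation}\label{identity}
u(T)=\sum_{x\in\Lambda}u(T,x)\,g_x+\mathcal R,\qquad\|\mathcal R\|\le\eps\|u(0)\|.
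\end{equation}
\end{theorem}

Some comments on the theorem and on earlier work follow.
\begin{itemize}
\item[(a1)] An identity as in (iv) implies \eqref{obs}. Hence $\rho_d(T,\eps)$ is exactly the limit to which the density in Theorem \ref{thm-source} can be lowered. On separated sets the lower bounds apply to all reconstruction maps, including nonlinear and discontinuous ones (Remark \ref{rem-any}).

\item[(a2)] There is a transition at $\eps=e^{-d/4}$. If $d\to\infty$ and $\kappa\to\kappa_0\in(0,\infty)$, then (ii), (iii) and Stirling's formula give
\[
8\pi T\,\rho_d(T,\eps)^{2/d}\to
\begin{cases}e^{\kappa_0},&\kappa_0\le1,\\ e\kappa_0,&\kappa_0\ge1,\end{cases}
\qquad\text{while}\qquad 8\pi T\,\cL^{2/d}\to e\kappa_0 .
\]
So counting the surviving frequencies underestimates the number of sensors exponentially if and only if $\kappa_0<1$. In the window $\kappa=1+y\sqrt{2/d}$, with $y$ fixed, the central limit theorem applied to \eqref{defN} gives
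\[
\rho_d(T,\eps)\sim(8\pi T)^{-d/2}\eps^{-2}\,\frac1{\sqrt{2\pi}}\int_y^\infty e^{-t^2/2}\dd t .
\]

\item[(a3)] The main new part is the lower bound in (i) and (ii). The closest earlier work is the Schur product method for quadrature, due to Vyb\'iral \cite{V} and developed in \cite{HKNV,KV}. Transposed from the torus to our setting, \cite[Corollary 1]{KV} reads $\rho_d\ge(8\pi T)^{-d/2}(1-\eps^2)$, which misses \eqref{asym} by the factor $\eps^2$. The tail estimate \cite[Theorem 4]{KV} covers more weights than we do, but it uses only the frequencies in $(2\Z)^d$ and so loses a factor $2^d$. For each fixed $\kappa\in(0,1)$, these two bounds and Landau's are all exponentially smaller than \eqref{asym}. From \cite{V,HKNV,KV} we take the idea of placing convolution squares under the spectral weight. We test on a whole sphere of frequencies in place of the frequency zero, and we find the convolution squares by stopping a Brownian motion on that sphere. This loses none of the weight outside the sphere.

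\item[(a4)] Up to the constant, the upper bound in (i) is a whole-space form of the theorem of Dolbeault, Krieg and Ullrich \cite{DKU}. The explicit version of that theorem in \cite[Corollary 12]{CDKU} has a factor at least $2$ in the error, which is too much for (ii). We therefore give a direct proof. Its method is not new: it is the lower barrier of Batson, Spielman and Srivastava \cite{BSS}, combined with the trace computation used for randomly pivoted Cholesky factorization \cite{CETW}.

\item[(a5)] For fixed $d$ and $TN^2\to\infty$, (iii) shows that the best error at density $N^d$ is $\exp\big(-(4\pi\Gamma(\frac d2+1)^{2/d}+o(1))TN^2\big)$. This much is to be expected from \cite{Landau} and the existence of sampling sets of nearly critical density, for example \cite{MM}. M.~Wang, C.~Zhang and L.~Zhang \cite{WZZ} showed that the remainder cannot be removed on cubic lattices. A result similar in spirit to \eqref{asym}, for the Gaussian energy of point configurations in high dimension, is due to Cohn and de Courcy-Ireland \cite{CC}.

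\item[(a6)] For fixed $\kappa\in(1,\infty)$ and $d\to\infty$ we determine $\rho_d$ only up to a bounded factor. The sets in (iv) depend on $T$ and $\eps$, and we do not estimate their constant $C$ in \eqref{obs}.
\end{itemize}

Theorem \ref{thm-main} is proved in Section 2. Section 3 treats cubic lattices and Bessel potential spaces, and Section 4 treats impulse control. The Appendix proves two lemmas that pass between general sets and periodic ones.

\section{Proof of the main results}

\subsection{Sampling in weighted Fourier spaces}

We call $w$ an \emph{admissible weight} if
\begin{equation}\label{mixture}
w=\int_{(0,\infty)}\gamma_t\dd\mu(t)\quad\text{for a finite positive measure }\mu,\qquad w(0)=1.
\end{equation}
Such a function is positive, continuous, integrable and radial, and it decreases strictly to $0$ along rays. Let $H_w$ be the Hilbert space of those $f\in L^2(\R^d)$ with
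\[
\|f\|_w^2:=\int_{\R^d}\frac{|\hat f(\xi)|^2}{w(\xi)}\dd\xi<\infty .
\]
Its elements are continuous, because $\hat f\in L^1$. Let $\rho_w(\eps)$ be the infimum of $D^-(\Lambda)$ over the relatively separated sets for which, with some $C$,
\begin{equation}\label{obsw}
\|f\|\le\eps\|f\|_w+C\|f|_\Lambda\|_{\ell^2}\quad\text{for all }f\in H_w .
\end{equation}
Put
\[
\cL_w:=(2\pi)^{-d}|\{w>\eps^2\}|,\qquad
\cE_w:=(2\pi)^{-d}\eps^{-2}\int_{\{w\le\eps^2\}}w\dd\xi,\qquad
\cN_w:=\cL_w+\cE_w .
\]
Parts (i) and (iii) of Theorem \ref{thm-main} will follow from the next statement.

\begin{theorem}\label{thm-w}
Let $d\ge1$, let $w$ be admissible and let $\eps\in(0,1)$. Then
\[
\cL_w\le\rho_w(\eps)\le\big(\sqrt{\cL_w}+\sqrt{\cE_w}\big)^2 .
\]
If $\eps\le2^{-1/2}$, then also $\rho_w(\eps)\ge\cE_w/4$, and consequently $\frac15\cN_w\le\rho_w(\eps)\le2\cN_w$.
\end{theorem}

\begin{remark}\label{rem-ex}
(i) The weight $w=e^{-2T|\xi|^2}$ is admissible. Its space $H_w$ consists of the states $u(T)$, with $\|u(T)\|_w=\|u(0)\|$. Thus $\rho_w(\eps)=\rho_d(T,\eps)$, $\cL_w=\cL$ and $\cN_w=\cN$.

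(ii) By Bernstein's theorem on completely monotone functions, the weight $e^{-2T|\xi|^\alpha}$ is admissible for $0<\alpha<2$, and $(1+|\xi|^2)^{-s}$ is admissible for $s>d/2$. They correspond to the fractional heat equation and to $H^s(\R^d)$.
\end{remark}

The proofs are carried out on periodic sets, that is, on sets $\Lambda=X+L\Z^d$ with $X\subset[0,L)^d$ finite. The density of such a set is $\#X/L^d$. We put
\[
\G:=\tfrac{2\pi}L\Z^d,\qquad F:=\big[-\tfrac\pi L,\tfrac\pi L\big)^d,\qquad U_a(x):=\sum_{k\in\G}a_ke^{ik\cdot x},
\]
\[
\cZ:=\{a\in\ell^1(\G):U_a=0\text{ on }X\}.
\]
The space $\cZ$ is invariant under shifts of the index. If $g\ge0$ is continuous, integrable and radially nonincreasing, then
\begin{equation}\label{riemann}
\sum_{k\in\G}\sup_{k+F}g<\infty\quad\text{and}\quad
\lim_{L\to\infty}L^{-d}\sum_{k\in\G}\sup_{k+F}g=(2\pi)^{-d}\int g .
\end{equation}
This follows by dominated convergence, since the upper step function is at most $g((|\xi|-\operatorname{diam}F)_+)$. In particular, $\sum_k|a_k|^2/w(\zeta+k)<\infty$ implies $a\in\ell^1$. The periodic form of \eqref{obsw} is
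\begin{equation}\label{bloch}
\sum_{k\in\G}|a_k|^2\le\eps^2\sum_{k\in\G}\frac{|a_k|^2}{w(\zeta+k)}\quad\text{for all }\zeta\in\R^d,\ a\in\cZ .
\end{equation}
From now on $w$ is admissible. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem-id}
Let $\Lambda$ be separated, and suppose that $\|f\|\le\eps\|f\|_w$ for all $f\in H_w$ vanishing on $\Lambda$. Then there is a bounded linear operator $S:\ell^2(\Lambda)\to L^2(\R^d)$ with
\[
\|f-S(f|_\Lambda)\|\le\eps\|f\|_w\quad\text{for all }f\in H_w .
\]
In particular \eqref{obsw} holds. Every periodic set with the property \eqref{bloch} satisfies the hypothesis.
\end{lemma}

\begin{remark}\label{rem-any}
Let $\Lambda$ be separated. Suppose that some map $\Psi$ satisfies $\|f-\Psi(f|_\Lambda)\|\le\eps$ whenever $\|f\|_w\le1$. Applying this to $f$ and $-f$, where $f|_\Lambda=0$, gives the hypothesis of Lemma \ref{lem-id}. Hence $D^-(\Lambda)\ge\rho_w(\eps)$.
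\end{remark}

The case $\tau>0$ of the second lemma is needed only in Section 4.

\begin{lemma}\label{lem-per}
Let $\Lambda$ be relatively separated, let $\tau\ge0$, and suppose that
\begin{equation}\label{obstau}
\|e^{\tau\Delta}f\|\le\eps\|f\|_w+C\|f|_\Lambda\|_{\ell^2}\quad\text{for all }f\in H_w .
\end{equation}
Let $\eps'>\eps$ and $D'>D^-(\Lambda)$. Then there is a periodic set of density at most $D'$ such that
\[
|a_0|^2\le\eps'^2\sum_{k\in\G}\frac{|a_k|^2}{w(k)}\quad\text{for all }a\in\cZ .
\]
If $\tau=0$, the set can be chosen to satisfy \eqref{bloch} with $\eps'$ in place of $\eps$.
\end{lemma}

\subsection{A lower bound for the density}

We first place under $w$ a superposition of Gaussians whose centres lie on a given sphere.

\begin{lemma}\label{lem-BM}
Let $r\ge0$. There is a finite positive measure $\nu_r$ on $(0,\infty)$ such that
\begin{equation}\label{under}
\int(\sigma_r*\gamma_v)(\xi)\dd\nu_r(v)\le w(\xi)\quad\text{for all }\xi\in\R^d
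\end{equation}
and, for each $v_0\ge0$,
\begin{equation}\label{mass}
\nu_r((v_0,\infty))\ge\int_{t>v_0}\int_{|\xi|>r}\gamma_{t-v_0}(\xi)\dd\xi\dd\mu(t).
\end{equation}
In particular, the total mass of $\nu_r$ is at least $\int_{|\xi|>r}w$. If $\mu$ is carried by $(0,1]$, so is $\nu_r$.
\end{lemma}

\begin{proof}
Let $(Z_t)$ be a standard Brownian motion in $\R^d$ started at $0$, so that $Z_t$ has density $\gamma_t$. Let $\theta$ be the first time at which $|Z_t|=r$. By invariance under the orthogonal group, $Z_\theta$ has law $\sigma_r$ and is independent of $\theta$. The strong Markov property gives, for every Borel set $\Omega\subset\R^d$,
\[
\int_\Omega\gamma_t\ge\mathbb P(\theta<t,\ Z_t\in\Omega)=\mathbb E\Big[\mathbf 1_{\{\theta<t\}}\int_\Omega\sigma_r*\gamma_{t-\theta}\Big].
\]
Define $\nu_r(I):=\int\mathbb P(t-\theta\in I)\dd\mu(t)$ for Borel sets $I\subset(0,\infty)$. Integration against $\mu$ gives \eqref{under} almost everywhere. Its left side is lower semicontinuous by Fatou's lemma, and $w$ is continuous, so it holds everywhere. Finally, $|Z_{t-v_0}|>r$ implies $t-\theta>v_0$, which gives \eqref{mass}.
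\end{proof}

The following proposition is the central estimate of the paper.

\begin{proposition}\label{prop-key}
Let $\Lambda$ be a relatively separated set satisfying \eqref{obstau}, and put $V:=(2\pi)^dD^-(\Lambda)$. Let $r\ge0$ satisfy $A:=1/w(r)<\eps^{-2}$, and assume that $\tau=0$ or $r=0$. Let $\nu\le\nu_r$ be a positive measure of total mass $m>0$. Then
\begin{equation}\label{key1}
V\ge m\,A\,(1-\eps^2A).
\end{equation}
Moreover, if $|B_R|>|B_r|+V$, then
\begin{equation}\label{key2}
V\ge m\,(\eps^{-2}-A)(1-\beta)^2,\quad\text{where }\ \beta:=\frac1m\int\!\!\int_{B_R}(\sigma_r*\gamma_{v/2})(\xi)\dd\xi\dd\nu(v).
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem-per}, letting $\eps'\downarrow\eps$ and $D'\downarrow D^-(\Lambda)$ at the end. We may thus assume that $\Lambda=X+L\Z^d$, so that $V=|F|\,\#X$, and that
\begin{equation}\label{blochr}
|a_0|^2\le\eps^2\sum_{k\in\G}\frac{|a_k|^2}{w(\zeta+k)}\quad\text{whenever }|\zeta|=r,\ a\in\cZ .
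\end{equation}
Put $q_v:=\gamma_{v/2}$ and $p_v:=\sigma_r*q_v$, so that $q_v*p_v=\sigma_r*\gamma_v$.

\medskip\noindent\emph{Step 1. Periodic functions equal to $1$ on $X$.}
For $v>0$ and $\xi\in\R^d$, let $Q_{v,\xi}$ be the orthogonal projection of $\ell^2(\G)$ onto the span of the vectors
\[
h_x:=\big(\sqrt{p_v(\xi+k)}\,e^{-ik\cdot x}\big)_{k\in\G},\qquad x\in X .
\]
These vectors are linearly independent and continuous in $(v,\xi)$. So $Q_{v,\xi}$ has rank $\#X$ and is continuous in $(v,\xi)$. Let $(e_k)$ be the standard basis of $\ell^2(\G)$, and set
\[
n_v(\xi):=\|Q_{v,\xi}e_0\|_{\ell^2}^2\in[0,1],\qquad
c_{v,\xi}(k):=\sqrt{\frac{p_v(\xi+k)}{p_v(\xi)}}\;(Q_{v,\xi}e_0)_k .
\]
Since $\langle Q_{v,\xi}e_0,h_x\rangle=\langle e_0,h_x\rangle=\sqrt{p_v(\xi)}$, we have
\begin{equation}\label{cprop}
U_{c_{v,\xi}}=1\text{ on }X,\qquad c_{v,\xi}(0)=n_v(\xi),\qquad
\sum_k\frac{|c_{v,\xi}(k)|^2}{p_v(\xi+k)}=\frac{n_v(\xi)}{p_v(\xi)} .
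\end{equation}
Replacing $\xi$ by $\xi+k$, with $k\in\G$, shifts the index of each $h_x$ and multiplies it by a unimodular constant. Hence $n_v(\xi+k)=\|Q_{v,\xi}e_k\|_{\ell^2}^2$, and $\sum_kn_v(\xi+k)=\operatorname{tr}Q_{v,\xi}=\#X$. Integration over $F$ gives
\begin{equation}\label{trace}
\int_{\R^d}n_v(\xi)\dd\xi=V .
\end{equation}

\medskip\noindent\emph{Step 2. Averaging.}
For $|\zeta|=r$ define
\[
b_\zeta(k):=\iint q_v(\xi-\zeta)\,c_{v,\xi}(k)\dd\xi\dd\nu(v),
\]
and let $b^*_\zeta(k)$ be the same integral with $|c_{v,\xi}(k)|$ in place of $c_{v,\xi}(k)$. As $q_v$ is even, \eqref{under} gives
\[
\iint q_v(\xi-\zeta)\,p_v(\xi+k)\dd\xi\dd\nu(v)=\int(\sigma_r*\gamma_v)(\zeta+k)\dd\nu(v)\le w(\zeta+k).
\]
By the Cauchy--Schwarz inequality,
\[
\frac{b^*_\zeta(k)^2}{w(\zeta+k)}\le\iint q_v(\xi-\zeta)\frac{|c_{v,\xi}(k)|^2}{p_v(\xi+k)}\dd\xi\dd\nu(v).
\]
We sum over $k$ using \eqref{cprop}, and then integrate in $\zeta$. The factor $\int q_v(\xi-\zeta)\dd\sigma_r(\zeta)=p_v(\xi)$ cancels the denominator, and \eqref{trace} yields
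\begin{equation}\label{energy}
\int\sum_k\frac{b^*_\zeta(k)^2}{w(\zeta+k)}\dd\sigma_r(\zeta)\le\iint n_v(\xi)\dd\xi\dd\nu(v)=mV .
\end{equation}
So, for $\sigma_r$-almost every $\zeta$, the sequence $b^*_\zeta$ belongs to $\ell^1$. For such $\zeta$ the integrals defining $b_\zeta$ converge absolutely, and Fubini's theorem gives $U_{b_\zeta}=m$ on $X$. Thus $me_0-b_\zeta\in\cZ$. We insert this sequence in \eqref{blochr}. Since $b_\zeta(0)$ is real and $1/w(\zeta)=A$, we obtain
\[
(\eps^{-2}-A)\big(m-b_\zeta(0)\big)^2+A\,b_\zeta(0)^2\le\sum_k\frac{|b_\zeta(k)|^2}{w(\zeta+k)} .
\]
The left side is a convex function of $b_\zeta(0)$. Jensen's inequality and \eqref{energy} give
\begin{equation}\label{master}
(\eps^{-2}-A)(m-b)^2+Ab^2\le mV,
\end{equation}
where
\[
b:=\int b_\zeta(0)\dd\sigma_r(\zeta)=\iint p_v(\xi)\,n_v(\xi)\dd\xi\dd\nu(v).
\]

\medskip\noindent\emph{Step 3. The two estimates.}
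The minimum over $b\in\R$ of the left side of \eqref{master} is $m^2A(1-\eps^2A)$. This proves \eqref{key1}.

If $|\xi|\ge r=|\zeta|$, then $\xi\cdot\nabla q_v(\xi-\zeta)=-\frac2v\,\xi\cdot(\xi-\zeta)\,q_v(\xi-\zeta)\le0$. So the radial function $p_v$ is nonincreasing outside $B_r$. We also have $0\le n_v\le1$ and $\int n_v=V\le|B_R\setminus B_r|$. Therefore
\[
\int_{|\xi|>r}p_v\,(n_v-\mathbf 1_{B_R})\dd\xi\le p_v(R)\int_{|\xi|>r}(n_v-\mathbf 1_{B_R})\dd\xi\le0 .
\]
It follows that $\int p_vn_v\le\int_{B_R}p_v$, and so $b\le m\beta\le m$. Now \eqref{key2} follows from \eqref{master}.
\end{proof}

\subsection{Construction of sampling sets}

\begin{proposition}\label{prop-up}
For every $\eps\in(0,1)$ and $z>-1$,
\begin{equation}\label{upper}
\rho_w(\eps)\le\frac{\eps^{-2}+z}{(2\pi)^d}\int_{\R^d}\frac{w}{1+zw}\dd\xi .
\end{equation}
\end{proposition}

\begin{proof}
Fix $L>0$ and put
\[
W_k:=\sup_{k+F}w\le1,\qquad\mathfrak q(a):=\sum_{k\in\G}(W_k^{-1}+z)|a_k|^2,\qquad\Sigma:=\sum_{k\in\G}(W_k^{-1}+z)^{-1}.
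\]
By \eqref{riemann}, $\Sigma$ is finite. The Hilbert space $\mathcal H_0:=\{a:\mathfrak q(a)<\infty\}$ therefore embeds continuously in $\ell^1$ and compactly in $\ell^2$. Given $x_1,\dots,x_j\in[0,L)^d$, let $\mathcal H_j$ be the subspace on which $U_a(x_1)=\dots=U_a(x_j)=0$. Let $\lambda_1^{(j)}\le\lambda_2^{(j)}\le\cdots$ be the eigenvalues of $\mathfrak q$ on $\mathcal H_j$ relative to the $\ell^2$ norm. For $t<\lambda_1^{(j)}$ put
\[
\Phi_j(t):=\sum_i\big(\lambda_i^{(j)}-t\big)^{-1}.
\]
This is the squared Hilbert--Schmidt norm of the embedding of $(\mathcal H_j,\mathfrak q-t\|\cdot\|_{\ell^2}^2)$ in $\ell^2$. We choose the points one at a time so that
\begin{equation}\label{barrier}
\lambda_1^{(j)}>j/\Sigma\quad\text{and}\quad\Phi_j(j/\Sigma)\le\Sigma .
\end{equation}

This is true for $j=0$. Assume it for $j$. Each term of $\Phi_j(j/\Sigma)$ is less than $\Sigma$, so $t:=(j+1)/\Sigma<\lambda_1^{(j)}$. Put
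\[
\alpha_i:=\big(\lambda_i^{(j)}-t\big)^{-1},\qquad S_1:=\sum_i\alpha_i<\infty,\qquad S_2:=\sum_i\alpha_i^2 .
\]
Since $\Phi_j(j/\Sigma)=\sum_i\alpha_i/(1+\alpha_i/\Sigma)$, the Cauchy--Schwarz inequality gives $S_1^2\le\Sigma\,(S_1+S_2/\Sigma)$. That is,
\begin{equation}\label{CS}
S_1-S_2/S_1\le\Sigma .
\end{equation}
Let $\varphi_i$ be $\ell^2$-orthonormal eigenvectors. In $(\mathcal H_j,\mathfrak q-t\|\cdot\|_{\ell^2}^2)$ the functional $a\mapsto U_a(x)$ is represented by $\psi_x=\sum_i\alpha_i\overline{U_{\varphi_i}(x)}\varphi_i$. The squared norms of $\psi_x$ in that space and in $\ell^2$ are, respectively,
\[
s_1(x)=\sum_i\alpha_i|U_{\varphi_i}(x)|^2,\qquad s_2(x)=\sum_i\alpha_i^2|U_{\varphi_i}(x)|^2 .
\]
These two functions have the same zeros, and their means over $[0,L)^d$ are $S_1$ and $S_2$. So there is a point $x_{j+1}$ at which $s_1>0$ and $s_2/s_1\ge S_2/S_1$. The space $\mathcal H_{j+1}$ is the orthogonal complement of $\psi_{x_{j+1}}$. Hence, by \eqref{CS},
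\[
\Phi_{j+1}(t)=S_1-\frac{s_2(x_{j+1})}{s_1(x_{j+1})}\le\Sigma .
\]
Also $\lambda_1^{(j+1)}\ge\lambda_1^{(j)}>t$. This proves \eqref{barrier} for $j+1$.

We stop at $M:=\lceil(\eps^{-2}+z)\Sigma\rceil$ and take $X:=\{x_1,\dots,x_M\}$. Then $\sum_k|a_k|^2/W_k\ge\eps^{-2}\sum_k|a_k|^2$ on $\cZ$. This gives \eqref{bloch} for $\zeta\in F$, and for all $\zeta$ by shifting the index. By Lemma \ref{lem-id}, $\rho_w(\eps)\le M/L^d$. Let $L\to\infty$ and use \eqref{riemann} with $g=w/(1+zw)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-w}]
Taking $z=\delta\eps^{-2}$ with $\delta>0$ in \eqref{upper} gives $\rho_w(\eps)\le(1+\delta)(\delta^{-1}\cL_w+\cE_w)$. The choice $\delta=\sqrt{\cL_w/\cE_w}$ yields the upper bound, which is at most $2\cN_w$.

Let a periodic set satisfy \eqref{bloch}. For each $\zeta$, at most $\#X$ indices $k$ have $w(\zeta+k)>\eps^2$. Otherwise a nonzero $a\in\cZ$ would be supported on these indices, contrary to \eqref{bloch}. Integration over $\zeta\in F$ gives $|\{w>\eps^2\}|\le|F|\,\#X$. Applying this to the sets of Lemma \ref{lem-per} and letting $\eps'\downarrow\eps$, we get $\rho_w(\eps)\ge\cL_w$.

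If $\eps\le2^{-1/2}$, choose $r$ with $w(r)=2\eps^2$. Apply \eqref{key1} with $\tau=0$, $\nu=\nu_r$ and $A=\eps^{-2}/2$. By Lemma \ref{lem-BM},
\[
(2\pi)^d\rho_w(\eps)\ge\frac1{4\eps^2}\int_{|\xi|>r}w\ge\frac{(2\pi)^d}4\,\cE_w .
\]
Hence $\cN_w=\cL_w+\cE_w\le5\rho_w(\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

Under dilation, $\rho_d(T,\eps)$, $\cL$ and $\cN$ are all proportional to $T^{-d/2}$. So we take $T=1/4$. Then
\[
w=e^{-|\xi|^2/2},\qquad\mu=(2\pi)^{d/2}\delta_1,\qquad\{w\ge\eps^2\}=B_K\ \text{ with }K^2=\kappa d .
\]
Put $V:=(2\pi)^d\rho_d(T,\eps)$ and $J:=(2\pi)^d\cN$. Writing $J=\int_0^\infty|\{w>\eps^2e^{-y}\}|e^{-y}\dd y$, we find
\begin{equation}\label{Y}
Y:=\frac{\cN}{\cL}=\frac J{|B_K|}=\int_0^\infty\Big(1+\frac{2y}{\kappa d}\Big)^{d/2}e^{-y}\dd y .
\end{equation}
The substitution $t=y+\kappa d/2$ gives the second formula in \eqref{defN}.

\medskip
(i) This is contained in Theorem \ref{thm-w}.

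\medskip
(ii) We use three steps.

\medskip\noindent\emph{Step 1. A form of \eqref{key2}.}
Let $0\le r<K$, $v_0\in(0,1)$ and $|B_R|>|B_r|+V$, and suppose that $R^2<r^2+dv_0/2$. Let $\nu$ be the restriction of $\nu_r$ to $(v_0,1]$. Under the probability density $\sigma_r*\gamma_{v/2}$, the variable $|\xi|^2$ has mean $r^2+dv/2$ and variance $2r^2v+dv^2/2$. Apply \eqref{key2} to sets whose densities approach the infimum. With \eqref{mass} and Chebyshev's inequality, this gives
\begin{equation}\label{low}
V\ge(1-\beta)^2\,\big(\eps^{-2}-e^{r^2/2}\big)\int_{|\xi|^2>r^2/(1-v_0)}w\dd\xi,
\end{equation}
where
\begin{equation}\label{beta}
0\le\beta\le\sup_{v_0\le v\le1}\frac{2r^2v+dv^2/2}{(r^2+dv/2-R^2)^2}.
\end{equation}
From \eqref{upper} with $z=0$, and from the definition of $J$, we also have
\begin{equation}\label{crude}
V\le(2\pi)^{d/2}\eps^{-2},\qquad|B_K|\le J\le(2\pi)^{d/2}\eps^{-2}=(2\pi e^\kappa)^{d/2}.
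\end{equation}
Stirling's formula will be used in the form $|B_R|^{2/d}\sim2\pi eR^2/d$.

\medskip\noindent\emph{Step 2. The case $\limsup\kappa<1$.}
For $d\ge3$, let $z\downarrow-1$ in \eqref{upper} and expand $w/(1-w)=\sum_{j\ge1}w^j$. This gives
\[
V\le(2\pi)^{d/2}(\eps^{-2}-1)\sum_{j\ge1}j^{-d/2}=(1+o(1))(2\pi)^{d/2}(\eps^{-2}-1).
\]

For the lower bound we may pass to a subsequence on which $\kappa\to\kappa_0\in[0,1)$. Define $R$ by $|B_R|=3(2\pi e^\kappa)^{d/2}$. By \eqref{crude}, $|B_R|>|B_K|+V$. By Stirling's formula, $R^2/d\to e^{\kappa_0-1}$.

The convex function $x\mapsto e^{x-1}-(1+x)/2$ is negative at $0$ and vanishes at $1$, so it is negative at $\kappa_0$. We can therefore fix $\lambda$ with
\[
\frac{1+\lambda}2>e^{\kappa_0-1},
\]
taking $\lambda=0$ if $\kappa_0<1-\ln2$, and $0<\lambda<\kappa_0$ otherwise. Next fix $v_0\in(0,1-\lambda)$ with $\lambda+v_0/2>e^{\kappa_0-1}$, and put $r^2:=\lambda d$. For large $d$ the conditions of Step 1 hold.

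The numerator in \eqref{beta} is $O(d)$, and the denominator is at least a positive multiple of $d^2$. Thus $\beta\to0$. Since $\lambda/(1-v_0)<1$, the law of large numbers shows that the integral in \eqref{low} is $(1-o(1))(2\pi)^{d/2}$. For either choice of $\lambda$, we have $\eps^{-2}-e^{\lambda d/2}\sim\eps^{-2}-1$. So
\[
V\ge(1-o(1))(2\pi)^{d/2}(\eps^{-2}-1).
\]
Since $8\pi T=2\pi$, this proves \eqref{asym}.

\medskip\noindent\emph{Step 3. The case $\kappa\to1$.}
The integrand in \eqref{Y} tends to $1$ pointwise, so $Y\to\infty$ by Fatou's lemma. Theorem \ref{thm-w} gives
\[
V\le(1+Y^{-1/2})^2J=(1+o(1))J .
\]
Put $h:=\ln Y$. Then $h\to\infty$, and $h=o(d)$ by \eqref{crude} and Stirling's formula. For large $d$ choose
\[
r^2:=K^2-h,\qquad R^2:=K^2+3h,\qquad v_0:=16h/d .
\]
We have
\[
|B_R|=|B_K|\Big(1+\frac{3h}{\kappa d}\Big)^{d/2}=|B_K|\,Y^{3/2+o(1)}>3J\ge|B_r|+V .
\]
For $v\ge v_0$ we have $r^2+dv/2-R^2=dv/2-4h\ge dv/4$. So Step 1 applies, and
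\[
\beta\le\frac{32r^2}{d^2v_0}+\frac8d\le\frac{2\kappa}h+\frac8d\to0 .
\]
Moreover $e^{r^2/2}=\eps^{-2}Y^{-1/2}$, and $r^2/(1-v_0)\le K^2+17h$ for large $d$. Hence \eqref{low} gives
\[
V\ge(1-o(1))\,(J-|B_K|-I),\qquad I:=\eps^{-2}\int_{K^2<|\xi|^2\le K^2+17h}w\dd\xi .
\]
In the variable $y=|\xi|^2-K^2$,
\[
I=\frac{|B_K|}{2\kappa}\int_0^{17h}\Big(1+\frac y{\kappa d}\Big)^{d/2-1}e^{-y/2}\dd y
\le\frac{17h}{2\kappa}\,|B_K|\,e^{\frac{17}2h|1/\kappa-1|}=|B_K|\,Y^{o(1)} .
\]
Since $J=|B_K|Y$, both $|B_K|$ and $I$ are $o(J)$. Thus $V\sim J$.

\medskip
(iii) If $\kappa>1$, then \eqref{Y} gives $Y\le\int_0^\infty e^{y/\kappa-y}\dd y=\kappa/(\kappa-1)$. So $\cE_w\le\cL/(\kappa-1)$, and Theorem \ref{thm-w} applies.

\medskip
(iv) Choose $\alpha>1$ and $D'>\rho_d(T,\eps)$ with $\alpha^{d/2}D'\le D$. Lemma \ref{lem-per} gives a periodic set $\Lambda'$ of density at most $D'$ that satisfies \eqref{bloch} with $\eps^{1/\alpha}$ in place of $\eps$. If $a\in\cZ$ and $\sum|a_k|^2=1$, Jensen's inequality gives $\sum_k|a_k|^2w(\zeta+k)^{-\alpha}\ge\eps^{-2}$. Now $w(\xi)^\alpha=w(\sqrt\alpha\,\xi)$. So $\Lambda:=\alpha^{-1/2}\Lambda'$ satisfies \eqref{bloch} with $\eps$, and its density is at most $D$. Let $g_x$ be the image of the basis vector at $x$ under the operator $S$ of Lemma \ref{lem-id}. This gives \eqref{identity}.\qed

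\section{Cubic lattices and Bessel potential spaces}

The lattices of Theorem \ref{thm-source} are far from optimal in high dimension, whatever reconstruction is used.

\begin{proposition}\label{prop-cubic}
If $\Z^d/N$ is $(T,\eps)$-observable, then
\[
\pi^2TN^2\ge\ln(1/\eps)\qquad\text{and}\qquad8\pi^2TN^2\ge\ln\big(2d(\eps^{-2}-1)\big).
\]
\end{proposition}

\begin{proof}
Let $U=\sum_ja_je^{i\xi_j\cdot x}$ be a finite sum, with distinct frequencies, that vanishes on $\Z^d/N$. Apply \eqref{obs} to $u(T)=\phi U$, where $\|\phi\|=1$ and $\hat\phi$ is supported in $B_\delta$. Letting $\delta\to0$ gives
\[
\sum_j|a_j|^2\le\eps^2\sum_j|a_j|^2e^{2T|\xi_j|^2}.
\]
The choice $U=\sin\pi Nx_1$, a variant of the example in \cite{WZZ}, gives the first inequality. The choice $U=1-d^{-1}\sum_{j=1}^d\cos2\pi Nx_j$ gives $1\le\eps^2\big(1+(2d)^{-1}e^{8\pi^2TN^2}\big)$, which is the second.
\end{proof}

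For fixed $\eps$ and $d\to\infty$, a cubic lattice therefore needs at least $\big((\pi^{-1}-o(1))\ln d\big)^{d/2}$ times the density \eqref{asym}.

An asymptotic identity for $H^s(\R^d)$, $s>d/2$, is given in \cite[Theorem 2.1]{WWZ}, where it is also observed that $s=d/2$ is critical. Theorem \ref{thm-w} gives the rate at which sampling deteriorates near this exponent, uniformly in $d$.

\begin{corollary}\label{cor-Hs}
Let $s>d/2$ and $w=(1+|\xi|^2)^{-s}$. Put $\alpha:=d/(2s-d)$ and $c_d:=(2\pi)^{-d}|B_1|$. Then
\[
\max\Big\{1,\frac\alpha4\Big\}\le\liminf_{\eps\to0}\frac{\rho_w(\eps)}{c_d\,\eps^{-d/s}}\le\limsup_{\eps\to0}\frac{\rho_w(\eps)}{c_d\,\eps^{-d/s}}\le(1+\sqrt\alpha)^2 .
\]
\end{corollary}

\begin{proof}
With $\xi=\eps^{-1/s}\eta$, the function $\eps^{-2}w(\xi)=(\eps^{2/s}+|\eta|^2)^{-s}$ increases to $|\eta|^{-2s}$ as $\eps\downarrow0$. Also $\int_{|\eta|>1}|\eta|^{-2s}\dd\eta=\alpha|B_1|$. By monotone convergence, $\eps^{d/s}\cL_w\to c_d$ and $\eps^{d/s}\cN_w\to(1+\alpha)c_d$. Now apply Theorem \ref{thm-w}.
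\end{proof}

\section{Application to impulse control}

Let $0\le\tau<T$ and let $\Lambda$ be relatively separated. Following \cite[Section 4]{WWZ}, we let $y$ solve the heat equation with initial datum $y_0\in L^2(\R^d)$ and add at time $\tau$ the impulse $\sum_{x\in\Lambda}v_x\delta_x$, where $v\in\ell^2(\Lambda)$. Thus
\[
y(T)=e^{T\Delta}y_0+e^{(T-\tau)\Delta}\sum_{x\in\Lambda}v_x\delta_x .
\]
Sampling on $\Lambda$ is bounded by \eqref{bessel} below. So $y(T)\in L^2(\R^d)$, and for each solution $u$ of \eqref{heat},
\begin{equation}\label{dual}
\langle y(T),u(0)\rangle=\langle y_0,u(T)\rangle+\sum_{x\in\Lambda}v_x\,\overline{u(T-\tau,x)} .
\end{equation}
Call $\Lambda$ \emph{$\eps$-controlling} if there is $C$ such that each $y_0$ admits a control with $\|v\|_{\ell^2}\le C\|y_0\|$ and $\|y(T)\|\le\eps\|y_0\|$. Let $\rho^{\rm c}_d(T,\tau,\eps)$ be the infimum of $D^-(\Lambda)$ over such sets. It is proved in \cite{WWZ} that $\Z^d/N$ is $\eps$-controlling when $N^2\ge C(d)(T-\tau)^{-1}\ln(e/\eps)$.

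\begin{theorem}\label{thm-control}
Let $0\le\tau<T$ and $\eps\in(0,1)$.

\noindent(i) In every dimension,
\[
(8\pi(T-\tau))^{-d/2}(1-\eps^2)\le\rho_d^{\rm c}(T,\tau,\eps)\le\rho_d(T-\tau,\eps).
\]
The second inequality is an equality if $\tau=0$. For each $D>\rho_d(T-\tau,\eps)$, some periodic set of density at most $D$ is $\eps$-controlling by a bounded linear feedback.

\noindent(ii) Let $d\to\infty$, where $T$, $\tau$ and $\eps$ may depend on $d$. If $\limsup\kappa<1-\ln2$, then
\[
\rho_d^{\rm c}(T,\tau,\eps)\sim(8\pi(T-\tau))^{-d/2}(\eps^{-2}-1).
\]
\end{theorem}

\begin{proof}
(i) Take $\Lambda$ and $g_x$ from Theorem \ref{thm-main}(iv) at time $T-\tau$. Use the feedback $v_x:=-\langle e^{\tau\Delta}y_0,g_x\rangle$, which has the same form as in \cite{WWZ}. By \eqref{dual}, $\langle y(T),u(0)\rangle=\langle e^{\tau\Delta}y_0,\mathcal R\rangle$. Hence $\|y(T)\|\le\eps\|y_0\|$, which proves the upper bound.

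Conversely, let $\Lambda$ be $\eps$-controlling. Taking $y_0=u(T)$ in \eqref{dual} gives
\[
\|u(T)\|\le\eps\|u(0)\|+C\|u(T-\tau)|_\Lambda\|_{\ell^2}.
\]
This is \eqref{obstau} for $w=e^{-2(T-\tau)|\xi|^2}$. For $\tau=0$ it is \eqref{obs}, which gives the equality. For any $\tau$, \eqref{key1} with $r=0$, $A=1$ and $m=\int w$ gives the lower bound.

(ii) The upper bound follows from (i) and \eqref{asym}. For the lower bound, rescale so that $T-\tau=1/4$ and put $V:=(2\pi)^d\rho_d^{\rm c}$. By (i), this $V$ satisfies \eqref{crude}. When $\kappa_0<1-\ln2$, Step 2 in the proof of Theorem \ref{thm-main}(ii) uses Proposition \ref{prop-key} only with $r=0$. In that case the proposition holds for every $\tau$, with a conclusion independent of $\tau$. So the same argument gives the same lower bound.
\end{proof}

\begin{remark}
In the range of (ii), the free decay before the impulse saves no actuators to leading order. For $\tau>0$ and smaller $\eps$ we have not determined $\rho_d^{\rm c}$.
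\end{remark}

\section{Appendix}

We first note that, for each relatively separated $\Lambda$,
\begin{equation}\label{bessel}
\|f|_\Lambda\|_{\ell^2}\le C(\Lambda,w)\|f\|_w\quad\text{for all }f\in H_w .
\end{equation}
Indeed, write $f=\sum_{j\in\Z^d}f_j$, with $\hat f_j$ supported in $j+[-\frac12,\frac12]^d$. The Sobolev embedding on unit cubes, applied to $e^{-ij\cdot x}f_j$, gives $\|f_j|_\Lambda\|_{\ell^2}\le C(\Lambda)\|f_j\|$. By the Cauchy--Schwarz inequality and \eqref{riemann}, $\sum_j\|f_j\|\le C(w)\|f\|_w$.

\begin{proof}[Proof of Lemma \ref{lem-id}]
The map $Ef:=f|_\Lambda$ is bounded from $H_w$ to $\ell^2(\Lambda)$ by \eqref{bessel}. We show that it is onto. Take an even Schwartz function $h$ with $h(0)=1$ and $\hat h$ compactly supported. Since $\Lambda$ is separated, after a dilation of $h$ we have $\sup_{x\in\Lambda}\sum_{y\in\Lambda\setminus\{x\}}|h(x-y)|<1$. The matrix $(h(x-y))_{x,y\in\Lambda}$ is then invertible on $\ell^2(\Lambda)$. So every square-summable sequence is interpolated by a function $\sum_yc_yh(\cdot-y)$ with $c\in\ell^2(\Lambda)$. Such a function is band-limited and in $L^2$, hence in $H_w$.

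Let $S$ be the inverse of the restriction of $E$ to $(\ker E)^\perp$. It is bounded into $H_w$, hence into $L^2$. The operator $\mathrm{Id}-SE$ is the orthogonal projection of $H_w$ onto $\ker E$. Therefore
\[
\|f-SEf\|\le\eps\|f-SEf\|_w\le\eps\|f\|_w .
\]

Now let $\Lambda=X+L\Z^d$ satisfy \eqref{bloch}, and let $f\in H_w$ vanish on $\Lambda$. Put $a(\zeta):=(\hat f(\zeta+k))_{k\in\G}$. For $x\in X$ and $j\in\Z^d$,
\[
0=f(x+Lj)=(2\pi)^{-d/2}\int_Fe^{iLj\cdot\zeta}\,e^{ix\cdot\zeta}\,U_{a(\zeta)}(x)\dd\zeta .
\]
By uniqueness of Fourier coefficients, $a(\zeta)\in\cZ$ for almost every $\zeta\in F$. Integrating \eqref{bloch} over $F$ gives $\|f\|\le\eps\|f\|_w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-per}]
Fix $\eta\in(0,1)$ and put $\tilde w(\xi):=(1+\eta)^{-1}w((1+\eta)\xi)$. Choose $\delta>0$ with $w(\delta+\delta/\eta)\ge(1+\eta)^{-1}$. Treating the cases $|\xi|\ge\delta/\eta$ and $|\xi|<\delta/\eta$ separately, we see that
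\begin{equation}\label{wt}
w(\xi')\ge\tilde w(\xi)\quad\text{whenever }|\xi'-\xi|\le\delta .
\end{equation}

\medskip\noindent\emph{Step 1. The periodic set and a window.}
There are arbitrarily large $L$ for which some cube $x_L+[0,(1+\eta)L]^d$ contains at most $(D^-(\Lambda)+\eta)(1+\eta)^dL^d$ points of $\Lambda$. Let $X$ consist of these points, reduced modulo $L\Z^d$. Below, $o(1)$ refers to $L\to\infty$ through these values.

Take a real $\chi\in C_0^\infty((0,1+\eta)^d)$ with $\sum_{j\in\Z^d}\chi(\cdot+j)^2=1$. Take $\chi_1\in C_0^\infty(\R^d)$ supported in $B_\delta$ and equal to $1$ near $0$. Define
\[
\phi(x):=L^{-d/2}\chi\big((x-x_L)/L\big),\qquad\hat\psi:=\chi_1\hat\phi .
\]
The Fourier transform of $(\phi-\psi)(\cdot+x_L)$ is $(1-\chi_1(\xi))L^{d/2}\hat\chi(L\xi)$. All its Schwartz seminorms decay faster than any power of $L$. Hence, for each $n$,
\begin{equation}\label{tail}
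|\phi(x)-\psi(x)|\le C_nL^{-n}(1+|x-x_L|)^{-d-1}.
\end{equation}
We have $\sum_j\phi(\cdot+Lj)^2=L^{-d}$, and so $\sum_j|\psi(\cdot+Lj)|^2\le(1+o(1))L^{-d}$. It follows that, for all $a\in\ell^2(\G)$,
\begin{equation}\label{window}
\|\phi U_a\|=\|a\|_{\ell^2},\qquad\langle\phi U_a,\phi\rangle=a_0,\qquad\|\psi U_a\|^2\le(1+o(1))\|a\|_{\ell^2}^2 .
\end{equation}

\medskip\noindent\emph{Step 2. A test function.}
Let $\zeta\in\R^d$ and $a\in\cZ$, with $\sum_k|a_k|^2/\tilde w(\zeta+k)=1$. All error terms below are uniform in $\zeta$ and $a$. We have $\|a\|_{\ell^2}\le1$, and $\sup|U_a|=O(L^{d/2})$ by \eqref{riemann}. Put
\[
f:=\psi\,e^{i\zeta\cdot x}U_a,\qquad f_0:=\phi\,e^{i\zeta\cdot x}U_a .
\]
The function $f_0$ vanishes on all of $\Lambda$. By \eqref{tail} and relative separation,
\[
\|f|_\Lambda\|_{\ell^2}=o(1),\qquad\|f-f_0\|=o(1).
\]
Next, $\hat f=\sum_ka_k\hat\psi(\cdot-\zeta-k)$. By \eqref{wt}, only the terms with $1/\tilde w(\zeta+k)>y$ can be nonzero on the set $\{1/w>y\}$. Applying the last estimate in \eqref{window} to these terms gives
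\[
\int_{\{1/w>y\}}|\hat f|^2\le(1+o(1))\sum_{k:\ 1/\tilde w(\zeta+k)>y}|a_k|^2 .
\]
Integration over $y\in(0,\infty)$ shows that $\|f\|_w^2\le1+o(1)$. Now \eqref{obstau} yields
\[
\|e^{\tau\Delta}f_0\|\le\eps+o(1).
\]
If $\tau=0$, this says that $\|a\|_{\ell^2}\le\eps+o(1)$. If $\zeta=0$ and $\tau\ge0$, we use $\|\phi\|=1$ and $\|e^{\tau\Delta}\phi-\phi\|=o(1)$ to get
\[
|a_0|=|\langle f_0,\phi\rangle|\le|\langle e^{\tau\Delta}f_0,\phi\rangle|+o(1)\le\eps+o(1).
\]

\medskip\noindent\emph{Step 3. Dilation.}
Fix $L$ so large that the error terms in the last two bounds are at most $\eta$. The set $(1+\eta)^{-1}(X+L\Z^d)$ has frequency lattice $(1+\eta)\G$. By Step 2 and the definition of $\tilde w$, it satisfies the required inequalities with the constant $(\eps+\eta)\sqrt{1+\eta}$. Its density is at most $(D^-(\Lambda)+\eta)(1+\eta)^{2d}$. For small $\eta$ these two numbers are less than $\eps'$ and $D'$, respectively.
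\end{proof}

\begin{thebibliography}{99}

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber, Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations, arXiv:2207.06503.

\bibitem{CDKU} A. Chkifa, M. Dolbeault, D. Krieg and M. Ullrich, Constructive discretization and approximation in reproducing kernel Hilbert spaces, arXiv:2602.18719.

\bibitem{CC} H. Cohn and M. de Courcy-Ireland, The Gaussian core model in high dimensions, \emph{Duke Math. J.} 167 (2018), 2417--2455.

\bibitem{DKU} M. Dolbeault, D. Krieg and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, \emph{Appl. Comput. Harmon. Anal.} 63 (2023), 113--134.

\bibitem{HKNV} A. Hinrichs, D. Krieg, E. Novak and J. Vyb\'iral, Lower bounds for integration and recovery in $L_2$, \emph{J. Complexity} 72 (2022), 101662.

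\bibitem{KV} D. Krieg and J. Vyb\'iral, New lower bounds for the integration of periodic functions, arXiv:2302.02639.

\bibitem{Landau} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{MM} B. Matei and Y. Meyer, Simple quasicrystals are sets of stable sampling, \emph{Complex Var. Elliptic Equ.} 55 (2010), 947--964.

\bibitem{V} J. Vyb\'iral, A variant of Schur's product theorem and its applications, \emph{Adv. Math.} 368 (2020), 107140.

\bibitem{WWZ} G. Wang, M. Wang and Y. Zhang, Asymptotic observability identity for the heat equation in $\R^d$, arXiv:1810.10849.

\bibitem{WZZ} M. Wang, C. Zhang and L. Zhang, Observability on lattice points for heat equations and applications, arXiv:1812.00356.

\end{thebibliography}

\end{document}
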